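# Too many donors? The risk of synthetic control before and after perfect fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic control predicts the outcome of a treated unit by a convex combination of $J$ donors, with weights fitted on $T$ earlier periods. Users are warned that a large donor pool leads to overfitting, and the available error bounds deteriorate as $J$ grows. Experiments, however, show errors that keep falling even after the fit becomes perfect.

We settle the question for donors sampled from a Gaussian population. In the linear factor model with unit noise variance, the excess risk is asymptotic to
$$\frac{2}{\min\{T,\ \sqrt{2T\log(J/\sqrt T)}\}}$$
whenever $T\to\infty$ and $J/\sqrt T\to\infty$. There is no upper limit on $J$. The risk curve descends once and has no peak at the interpolation threshold.

For an arbitrary covariance, we bound the bias by that of a ridge regression whose penalty decreases with $J$, and we bound the variance from both sides. Past the threshold, the Delaunay solution has excess risk asymptotic to $2/T$ times the noise variance, whatever the covariance.

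## 1 Introduction

Synthetic control [2, 3] is among the most widely used methods for predicting what would have happened to a unit had it not been treated. One observes this unit and $J$ untreated donors over $T$ periods, finds the convex combination of donors that best reproduces its history, and extrapolates with the same weights. As a learning problem, this is least squares with $J$ parameters and $T$ observations. The simplex constraint is the only regularization, and with enough donors the training error is zero.

The usual advice is to limit the donor pool, because among many donors some combination will match the treated unit by fitting its noise [1, 6]. Yet Spiess, Imbens and Venugopal [23] found empirically that adding donors can improve prediction beyond the point of perfect fit. This raises a basic question. *When donors come from the same population as the treated unit, how does the risk depend on their number, and can there be too many?* To our knowledge, the answer was unknown even for a Gaussian factor model. We give it here.

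**Related work.** Existing analyses do not determine the dependence on $J$, for several different reasons.

*Bias bounds.* Abadie, Diamond and Hainmueller [2] bound the bias in a factor model under the assumption of perfect fit. With sub-Gaussian noise, bounds of this type contain a term of order $\sqrt{\log J/T}$ [11]. For Gaussian data, however, perfect fit requires about $e^{T/2}$ donors [21]. At that point this term no longer vanishes.

*Uniform convergence.* Ferman [15] proves consistency as $J$ and $T$ grow, under restrictions on the growth of $J$. Finite-sample analyses [7, 18] control the noise uniformly over sets of candidate weights, and online analyses [13] bound regret. Their complexity terms increase with $J$.

*Model averaging.* Spiess et al. [23] express a synthetic control as an average of synthetic controls with fewer donors. They deduce improved average performance under high-level conditions, without a rate.

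*Geometry.* Abadie and L'Hour [4] select among perfect fits by preferring nearby donors, and they identify the solution with a Delaunay triangulation. Recent work develops this geometry [5] and its minimax properties [19]. Belkin, Hsu and Mitra [9] show that interpolation on a triangulation in dimension $T$ has asymptotic variance factor $2/(T+2)$. Their dimension is fixed, and their simplices shrink to points. Near the interpolation threshold the simplices are instead as wide as the data cloud.

Our question also belongs to the study of benign overfitting [8]. The closest result there is the sharp analysis of basis pursuit by Wang, Donhauser and Yang [26]. As they do, we combine Gaussian comparison with estimates of top order statistics. That method controls all near-minimizers at once. It cannot suffice here, since in a very large pool some perfect fits put almost all their weight on one donor.

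**What we do.** We first treat exponentially large pools, on either side of the threshold (Section 3). An exact identity shows that a solution with $s$ active donors has squared weight norm asymptotic to $2/s$.

We then turn to general pool sizes (Section 4). The number of donors determines an implicit ridge penalty. Synthetic control has at most the bias of this ridge regression, up to a constant factor, while its variance is governed by the *reciprocal* of the ridge degrees of freedom. Both bounds therefore improve as donors are added.

Together these results give the exact risk curve in the factor model (Section 5). Proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Statistical model and notations

Unit $0$ is treated, and units $1,\dots,J$ are donors. Unit $j$ has a history $X_j\in\mathbb R^T$ and an untreated outcome $Y_j$ in the next period. The pairs $(X_j,Y_j)$, $0\le j\le J$, are iid, with
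$$X_j\sim N(0,\Sigma),\qquad Y_j=\langle\beta,X_j\rangle+\varepsilon_j .$$
Here $\Sigma$ is positive definite, and $\varepsilon_j$ is independent of $X_j$ with mean zero and variance $\sigma^2$. Common time effects cancel because the weights sum to one. The model thus covers every nondegenerate Gaussian panel with iid units.

The *synthetic control weights* $w$ minimize $\|X_0-\sum_jw_jX_j\|$ over the probability simplex $\Delta\subset\mathbb R^J$. Norms without a subscript are Euclidean. Following [4], ties are broken by minimizing $\sum_jw_j\|X_j-X_0\|^2$. The solution is almost surely unique. The fit is *perfect* if $X_0=\sum_jw_jX_j$.

Given all histories, the prediction $\sum_jw_jY_j$ of $Y_0$ has mean squared error $\sigma^2+\mathcal R$, where
$$\mathcal R:=\mathcal B+\sigma^2\|w\|^2,\qquad \mathcal B:=\Big\langle\beta,\ X_0-\sum_jw_jX_j\Big\rangle^2 .$$
We call $\mathcal R$ the *excess risk* and $\mathcal B$ its *bias term*.

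All limits are taken as $T\to\infty$, and $J,\Sigma,\beta$ may depend on $T$. The symbols $O_P$ and $o_P$ refer to the randomness of the histories. We write $\|v\|_A^2=v^{\mathsf T}Av$, let $\gamma$ be the standard Gaussian measure on $\mathbb R^T$, and let $Q$ be the upper tail function of $N(0,1)$. Constants $c,C>0$ may change between occurrences.

### 2.2 Effective dimensions

For $\kappa\in(0,\infty]$, define
$$M_\kappa:=\Sigma(\Sigma+\kappa^{-1}I)^{-1},\qquad d_1(\kappa):=\operatorname{tr}M_\kappa,\qquad d_2(\kappa):=\operatorname{tr}M_\kappa^2,\qquad b(\kappa):=\|(I-M_\kappa)\beta\|_\Sigma^2 .$$
Population ridge regression of $Y$ on $X$ with penalty $1/\kappa$ has coefficient vector $M_\kappa\beta$ and excess risk $b(\kappa)$. As $\kappa$ grows, $d_1$ and $d_2$ increase to $T$, and $b$ decreases to zero.

Let $\kappa_*$ be the unique solution of
$$d_2(\kappa)=2\log\big(J/d_1(\kappa)\big), \tag{1}$$
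with $\kappa_*=\infty$ if $J\ge Te^{T/2}$. It is nondecreasing in $J$.

## 3 Exponentially large donor pools

### 3.1 Definitions and basic properties

We work with the whitened vectors
$$g:=\Sigma^{-1/2}X_0,\qquad g_j:=\Sigma^{-1/2}X_j,\qquad y:=\sum_jw_jg_j,\qquad \rho:=g-y .$$
A donor is *active* if its weight is positive. Let $S$ be the set of active donors, and put $s:=|S|$ and $q:=\|w\|^2$.

The point $y$ is the projection of $g$, in the norm $\|\cdot\|_\Sigma$, onto the convex hull of the donors. If $g$ is outside the hull, the active donors are the vertices of a face, and this face is a simplex. If $g$ is inside, they are the $T+1$ vertices of the Delaunay simplex containing $g$, again for the norm $\|\cdot\|_\Sigma$ [4]. In both cases $w$ lists the barycentric coordinates of $y$.

If $y$ were uniform on its simplex, these coordinates would be $\operatorname{Dirichlet}(1,\dots,1)$, and $q$ would have mean $2/(s+1)$. This is the calculation in [9]. The following identity gives the correction for a Gaussian target.

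**Proposition 3.1.** *Fix the donors, a set $S_0$, and a continuously differentiable function $\chi$. Taking expectations over $g$,*
$$\mathbb E\,\mathbf 1_{\{S=S_0\}}\Big[\big(2-(s+1)q\big)\chi(q)+2\chi'(q)\Big(\sum_jw_j^3-q^2\Big)\Big]=\mathbb E\,\mathbf 1_{\{S=S_0\}}\,\chi(q)\sum_jw_j^2\langle g,g_j-y\rangle .$$

The simplex therefore need not be small. It is enough that it be thin in the single direction $g$.

### 3.2 Excess risk

**Theorem 3.2.** *Assume $\log J\ge cT$. For every sequence of covariances,*
$$(s+1)\|w\|^2\to2\qquad\text{and}\qquad s/d_1(\kappa_*)\to1$$
*in probability. In particular, on the event of perfect fit, $\mathcal R=(2+o_P(1))\,\sigma^2/T$.*

*Remark 3.3.* No condition is placed on the spectrum of $\Sigma$, and $J$ may grow arbitrarily fast. The value $2/T$ is reached as soon as perfect fit becomes possible.

## 4 General donor pools

### 4.1 Risk bounds

The next theorem shows that (1) identifies the effective amount of regularization.

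**Theorem 4.1.** *Let $\kappa\in(0,\infty]$ be a deterministic sequence with $d_2(\kappa)\to\infty$ and $J/d_1(\kappa)\to\infty$, and fix $\epsilon>0$.*

1. *If $2\log(J/d_1(\kappa))\ge(1+\epsilon)d_2(\kappa)$, then $\mathcal B=O_P(b(\kappa))$ and $\|w\|^2=O_P(1/d_1(\kappa))$. Hence*
$$\mathcal R=O_P\Big(b(\kappa)+\frac{\sigma^2}{d_1(\kappa)}\Big).$$
2. *If $2\log(J/d_1(\kappa))\le(1-\epsilon)d_2(\kappa)$, then $1/\|w\|^2=O_P(d_1(\kappa))$.*

A larger pool allows a larger $\kappa$ in part 1, which reduces both terms. In particular, the variance vanishes in the overparameterized regime for every covariance.

**Corollary 4.2.** *If $J\ge T$, then $\|w\|^2=O_P\big(1/\min\{T,\log J\}\big)$.*

*Remark 4.3.* The corollary cannot be improved in general. If the histories are random walks, the $i$th eigenvalue of $\Sigma$ has order $T^2/i^2$. Thus $d_1$ and $d_2$ have the same order once $d_2\ge1$. Part 2 with $d_2=3\log J$ shows that $\|w\|^2$ has order exactly $1/\log J$ for $T\le J\le e^{T/3}$.

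### 4.2 The exact variance

**Theorem 4.4.** *Assume $d_2(\kappa_*)\to\infty$ and $d_1(\kappa_*)^2\ge c\,T\,d_2(\kappa_*)$. Then $d_1(\kappa_*)\|w\|^2\to2$ in probability.*

The assumptions hold whenever $\log J\ge cT$. They also hold if $J/\sqrt T\to\infty$ and all but boundedly many eigenvalues of $\Sigma$ are within a constant factor of each other. This includes factor models whose noise is stationary, with spectral density bounded above and below.

*Remark 4.5.* The upper bounds of this section also hold when ties are broken by minimizing $\|w\|$, as in [23]. That rule has the same bias term and no larger variance.

## 5 Single descent in the linear factor model

The standard model for synthetic control gives unit $j$ in period $\tau$ the untreated outcome
$$\delta_\tau+\langle f_\tau,\mu_j\rangle+\varepsilon_{j\tau},\qquad \tau=1,\dots,T+1 .$$
We take iid loadings $\mu_j\sim N(0,I_r)$, with $r$ fixed, and independent noise $\varepsilon_{j\tau}\sim N(0,1)$. The time effects $\delta_\tau$ and the factors $f_\tau$ are deterministic. Let $F$ have rows $f_1,\dots,f_T$. As in [2], we assume that the factors are strong: $F^{\mathsf T}F\succeq cTI_r$. We also assume $\|f_{T+1}\|\le C$.

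**Theorem 5.1.** *In this model, if $J/\sqrt T\to\infty$, then*
$$\mathcal R=\frac{2+o_P(1)}{\min\{T,\ \sqrt{2T\log(J/\sqrt T)}\}} .$$
*Moreover, the error caused by mismatched loadings satisfies*
$$\Big\langle f_{T+1},\ \mu_0-\sum_jw_j\mu_j\Big\rangle=O_P(T^{-1/2}).$$

To first order, the risk decreases until $\log J$ reaches $T/2$ and is constant afterwards. The second statement concerns the quantity bounded in [2, 11]. In this model it removes all dependence on $J$, without assuming anything about the quality of the fit.

## 6 Discussion and connections

A larger pool lets synthetic control fit more of the treated unit's noise. However, the cheapest way to fit that noise is to average more donors, and this averaging reduces their noise in the next period. Fitting the history more closely and predicting better thus go together.

The assumption that the donors come from one population matters. Our results say nothing against removing donors that differ systematically from the treated unit. They do tolerate selection on observed histories: since all statements hold in probability, they persist when the law of $X_0$ has bounded density with respect to that of the donors and the conditional law of the remaining variables is unchanged.

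Several questions remain. Our proofs use Gaussian histories throughout. For a general covariance we only bound the bias from above, and without the condition of Theorem 4.4 we do not identify the constant in the variance. We also leave out factor models with $J=O(\sqrt T)$, which are far from overparameterized.

## Appendix A Proofs

### A.1 Elementary facts

The weights are invariant under rotations of the histories. We may therefore assume $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_T)$ with $\lambda_1\ge\dots\ge\lambda_T$. We write $v(i)$ for the $i$th coordinate of $v\in\mathbb R^T$. The diagonal entries of $M_\kappa$ lie in $[0,1]$, are nonincreasing in $i$, and increase with $\kappa$.

Since $(a'-a)^2\le a'^2-a^2$ for $0\le a\le a'$, the Cauchy–Schwarz inequality gives
$$\big(d_1(\kappa')-d_1(\kappa)\big)^2\le T\,|d_2(\kappa')-d_2(\kappa)| . \tag{2}$$
Similarly, $d_2\le d_1\le\sqrt{Td_2}$.

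Summation by parts and Kolmogorov's maximal inequality give, for any deterministic vector $p$ and for $\ell=1,2$,
$$\sup_\kappa|\langle p,M_\kappa g\rangle|=O_P(\|p\|),\qquad \sup_\kappa|\langle g,M_\kappa^\ell g\rangle-d_\ell(\kappa)|=O_P(\sqrt T). \tag{3}$$
Summation by parts and the strong law of large numbers give
$$\sup_\kappa\frac{\|M_\kappa g\|^2}{d_1(\kappa)}\le\max_{n\le T}\frac1n\sum_{i\le n}g(i)^2=O_P(1). \tag{4}$$

**Lemma A.1.** *For every deterministic $p$, we have $\mathbb E\langle p,\rho\rangle^2\le2\|p\|^2$.*

*Proof.* Delete coordinate $i$ from the objective. Let $w'$ be a minimizer of what remains, chosen as a function of the other coordinates, and let $\rho'$ be its residual. Comparing the optimality inequalities for $w$ and $w'$ gives $\rho(i)^2\le\rho'(i)^2$. Given $w'$, the variable $\rho'(i)$ is $N(0,1+\|w'\|^2)$. Hence $\mathbb E\rho(i)^2\le2$.

Reflecting coordinate $i$ of every unit preserves the joint law and changes only the sign of $\rho(i)$. So $\mathbb E\rho(i)\rho(i')=0$ for $i\ne i'$. ∎

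### A.2 Proof of Proposition 3.1

Up to a null set, $\{g:S=S_0\}$ is the sum of the simplex spanned by $S_0$ and its normal cone for the $\Sigma$ inner product. For a Delaunay simplex this cone is $\{0\}$. By Fubini's theorem, it suffices to integrate over one translate of the simplex.

On such a translate, consider the vector field
$$V=\chi(q)\sum_jw_j^2(g_j-y).$$
On a boundary face only the vertices of that face have positive weight, so $V$ is tangent to the boundary. The divergence theorem, applied with the Gaussian density, shows that $\operatorname{div}V$ and $\langle g,V\rangle$ have the same integral.

Within the simplex, the field $g_j-y$ has divergence $-(s-1)$. Along this field, $w_j$ has derivative $1-w_j$ and $q$ has derivative $2(w_j-q)$. Therefore
$$\operatorname{div}V=\chi(q)\sum_j\big[2w_j(1-w_j)-(s-1)w_j^2\big]+2\chi'(q)\sum_jw_j^2(w_j-q).$$
This is the expression in the statement. ∎

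### A.3 Proof of Theorem 3.2

Fix $g$. To a pool of donors we associate an open convex *entry region* $B$ containing $g$.

- If $g$ is outside the hull, $B$ is the half-space $\{z:\langle\Sigma(g-y),z-y\rangle>0\}$.
- If $g$ is inside, $B$ is the circumscribed $\Sigma$-ball of its Delaunay simplex. It has the form
$$B=\{z:\|z-g\|_\Sigma^2-\langle v,z-g\rangle<\pi\},\qquad \pi=\sum_jw_j\|g_j-g\|_\Sigma^2, \tag{5}$$
for some vector $v$. The value of $\pi$ follows by averaging the boundary equation over the vertices.

By the optimality conditions, an additional donor is almost surely active if and only if it falls in $B$. From now on, $B$ is the entry region of $J-1$ donors, and $\gamma_B$ is $\gamma$ conditioned on $B$. Exchangeability gives the sampling identity [16]
$$\mathbb E\Big[\sum_{j\in S}\phi(g_j)\,\Big|\,g\Big]=J\,\mathbb E\Big[\int_B\phi\,d\gamma\,\Big|\,g\Big],\qquad \phi\ge0. \tag{6}$$
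In particular, $J\,\mathbb E[\gamma(B)\mid g]\le T+1$.

We also need a tail bound, for which we use the subsampling argument of [14]. Let $n=J-1$ and $n'=n-\lfloor n/(4T)\rfloor$. A given set of $i\le T+1$ donors is the active set exactly when two conditions hold. All of its members must be active in the problem restricted to that set, and no other donor may lie in the entry region of the restricted problem. Call the first event $E_i$, and let $V_i$ be the Gaussian measure of that region. Then
$$\mathbb P(\gamma(B)>v\mid g)=\sum_{i\le T+1}\binom ni\,\mathbb E\big[\mathbf 1_{E_i}\mathbf 1_{\{V_i>v\}}(1-V_i)^{n-i}\mid g\big].$$
The same sum with $n'$ in place of $n$, and without the condition $V_i>v$, equals one. Since $\binom ni/\binom{n'}i\le C$, for large $T$ we obtain
$$\mathbb P(\gamma(B)>v\mid g)\le Ce^{-vJ/(5T)}. \tag{7}$$

Set $h=\log J+2\log T$. Let $m$ be the $\Sigma$-projection of $g$ onto the centered Euclidean ball of radius $\sqrt{2h}$. Then $m=M_{\kappa^\circ}g$ for some $\kappa^\circ\in(0,\infty]$, and $\|m\|^2=\min\{2h,\|g\|^2\}$.

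**Lemma A.2.** *With probability $1-O(T^{-2})$, every active donor satisfies $|\langle g,g_j-m\rangle|\le CT^{3/4}$.*

*Proof.* We may fix $g$ with $\|g\|^2\le2T$ and $\|g\|^2\ne2h$. We first define a set $B^\circ$, depending only on $g$, with $\gamma(B^\circ)\le e^{-h}$.

If $\|g\|^2>2h$, let $B^\circ=\{z:\langle m,z\rangle>\|m\|^2\}$. If $\|g\|^2<2h$, choose $a>0$ so that $\nu_a=N(g,(I+a\Sigma)^{-1})$ has relative entropy $h$ with respect to $\gamma$. Its log-density with respect to $\gamma$ is
$$\ell_a(z)=\langle g,z-g\rangle-\tfrac a2\|z-g\|_\Sigma^2+\text{const}.$$
In this case let $B^\circ=\{\ell_a>h\}$, which has the required measure by Markov's inequality. In both cases, with probability at least $1-T^{-2}$, no donor lies in $B^\circ$.

Suppose that none of the $J-1$ donors defining $B$ lies in $B^\circ$. We claim that there is a Gaussian measure $\nu$, with mean $m$ and covariance at most $I$, such that $\ell=\log(d\nu/d\gamma)$ satisfies
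$$\nu(B)\ge c,\qquad \mathbb E_\nu\ell\le h,\qquad \operatorname{var}_\nu\ell\le CT. \tag{8}$$

*Case 1: $g$ is outside the hull.* Take $\nu=N(m,I)$. The last two bounds are immediate. For the first, we check that $\|g-y\|_\Sigma\ge\|g-m\|_\Sigma$. This is trivial if $m=g$. Otherwise the hull lies in the half-space complementary to $B^\circ$, and $m$ is the $\Sigma$-projection of $g$ onto that half-space. It follows that
$$\langle\Sigma(g-y),m-y\rangle\ge\|g-y\|_\Sigma\big(\|g-y\|_\Sigma-\|g-m\|_\Sigma\big)\ge0 .$$
Thus $m$ is in the closure of the half-space $B$, and $\nu(B)\ge1/2$.

*Case 2: $g$ is inside the hull.* Then $\|g\|^2<2h$, since otherwise the half-space $B^\circ$ would contain $g$ and hence a donor. So $m=g$, and we take $\nu=\nu_a$. The variance of $\ell_a$ is at most $\|g\|^2+T/2$.

Since no donor lies in $B^\circ$, we have $\sum_jw_j\ell_a(g_j)\le h=\mathbb E_\nu\ell_a$. The linear terms vanish on both sides, so $\pi\ge\mathbb E_\nu\|z-g\|_\Sigma^2$. By (5), $B$ contains the set on which a nonconstant quadratic polynomial is below its $\nu$-mean. A centered Gaussian polynomial $f$ of degree two satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ by hypercontractivity [20]. Hölder's inequality then gives $\mathbb P(f<0)\ge c$. This proves (8).

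By (8) and Chebyshev's inequality, the set
$$B'=\{z\in B:\ \ell(z)\le h+C\sqrt T,\ \ |\langle g,z-m\rangle|\le C\sqrt T\}$$
has $\nu(B')\ge c$. Hence $\gamma(B')\ge ce^{-h-C\sqrt T}$. If also $\gamma(B)\le T^2/J=T^4e^{-h}$, then $\gamma_B(B')\ge e^{-C\sqrt T}$.

A standard Gaussian conditioned on a convex set is a $1$-Lipschitz image of a standard Gaussian [12]. Under $\gamma_B$, the variable $\langle g,z\rangle$ therefore deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(4T)}$. The lower bound on $\gamma_B(B')$ forces that mean to be within $CT^{3/4}$ of $\langle g,m\rangle$. Increasing $C$, we obtain
$$\gamma_B\big(|\langle g,z-m\rangle|>CT^{3/4}\big)\le e^{-\sqrt T}.$$

Now leave out each donor in turn. The probability that the conclusion fails is at most
$$T^{-2}+T^2e^{-\sqrt T}+J\,\mathbb E\big[\gamma(B)\mathbf 1_{\{\gamma(B)>T^2/J\}}\mid g\big].$$
The last term is exponentially small by (7). ∎

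*Proof of Theorem 3.2.* We first find $s$. Given the donors, $y$ is a Lipschitz function of $g$. Its Jacobian is almost everywhere an idempotent matrix of rank $s-1$ (compare [22]). The second-order Stein identity [10, 24] states that
$$\mathbb E\big(\langle g,y\rangle-\operatorname{div}y\big)^2=\mathbb E\|y\|^2+\mathbb E\operatorname{tr}\big((\nabla y)^2\big).$$
The right side is $O(T)$ by Lemma A.1. Using Lemma A.2 and then (3),
$$s=\langle g,m\rangle+O_P(T^{3/4})=d_1(\kappa^\circ)+O_P(T^{3/4}).$$
Since $\log J\ge cT$, equation (1) gives $d_1(\kappa_*)\ge d_2(\kappa_*)\ge c'T$ for some $c'>0$. By (1) and (3), both $d_2(\kappa_*)$ and $d_2(\kappa^\circ)$ equal $\min\{T,2\log J\}+O_P(\sqrt T)$. Now (2) gives $s/d_1(\kappa_*)\to1$ in probability.

Next let $D=\max_{j\in S}|\langle g,g_j-y\rangle|$. Since $B$ is convex and contains $g$, the field $z-g$ points outward on its boundary. The divergence theorem gives $\mathbb E_{\gamma_B}\langle z,z-g\rangle\le T$, and hence $\mathbb E_{\gamma_B}\|z\|^2\le\|g\|^2+2T$. By (6), $\mathbb ED^2=O(T^3)$. Together with Lemma A.2 and the Cauchy–Schwarz inequality, this yields $\mathbb ED=O(T^{3/4})$.

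Write $v=(s+1)q$ and $\psi(v)=(2-v)/(1+v^2)$. Apply Proposition 3.1 with $\chi(q)=\psi((|S_0|+1)q)$, sum over all $S_0$ with $|S_0|\ge c'T/2$, and average over the donors. The functions $v|\psi(v)|$ and $v^{3/2}|\psi'(v)|$ are bounded, and $|\sum_jw_j^3-q^2|\le q^{3/2}$. Therefore
$$\mathbb E\Big[\mathbf 1_{\{s\ge c'T/2\}}\frac{(2-v)^2}{1+v^2}\Big]\le\frac C{\sqrt T}+\frac{C\,\mathbb ED}{T}\to0 .$$
Thus $v\to2$ in probability. Under perfect fit, $s=T+1$ and $\mathcal B=0$. ∎

### A.4 A comparison lemma

Let $G$ be the matrix with columns $g_j$. Let $\xi\sim N(0,I_T)$ and $z\sim N(0,I_J)$ be independent. For fixed $g$ and $A=(\kappa\Sigma)^{-1}$, with $A=0$ if $\kappa=\infty$, define
$$\Lambda(\omega,u)=\langle u,g-G\omega\rangle-\tfrac12\|u\|_A^2,\qquad \tilde\Lambda(\omega,u)=\big\langle u,g+\|\omega\|\xi\big\rangle-\|u\|\langle z,\omega\rangle-\tfrac12\|u\|_A^2 .$$
Gordon's inequality [17], in the form of [25, Theorem 3(i)], says that for compact sets $W,U$ and every real $x$,
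$$\mathbb P\big(\min_W\max_U\Lambda<x\big)\le2\,\mathbb P\big(\min_W\max_U\tilde\Lambda\le x\big). \tag{9}$$
Convexity is not required. Changing signs and exchanging the two variables gives
$$\mathbb P\big(\max_U\min_W\Lambda>x\big)\le2\,\mathbb P\big(\max_U\min_W\tilde\Lambda\ge x\big). \tag{10}$$
Both inequalities extend to suprema over closed unbounded $U$ by exhaustion.

For finite $\kappa$, we have $\max_u\Lambda(\omega,u)=\frac\kappa2\|g-G\omega\|_\Sigma^2$. So $(w,\kappa\Sigma\rho)$ is a saddle point of $\Lambda$ on $\Delta\times\mathbb R^T$. Denote its value by $\Lambda_*$.

**Lemma A.3.** *Fix $L>0$ and $Z\ge1$. Let $g$ and $\kappa$ be deterministic sequences, and put $M=M_\kappa$, $t=\|Mg\|$ and $k=d_1(\kappa)$. Assume that $t\to\infty$, $t^2\le Zk$ and $JQ(t)/k\to L$.*

1. *If $\kappa<\infty$, there is $K=K(L,Z)$ such that the following hold with probability at least $1-CZ/L-o(1)$. First, $1/K\le k\|w\|^2\le K$. Second, $\kappa\Sigma\rho$ is within distance $K$ of the segment $\{\alpha Mg:|\alpha|\le K\}$.*
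2. *If $\kappa=\infty$, the fit is perfect with probability at least $1-CZ/L-o(1)$.*
3. *If $L=e^{-2}$ and $t^2+d_2(\kappa)=o(k)$, then $k\|w\|^2\to2$ in probability.*

*Proof.* We establish three estimates and then combine them.

*The largest coordinates of $z$.* Put $\zeta_j=((z_j)_+^2-t^2)/2$ and fix $a\in\mathbb R$. The function $Q(x)e^{x^2/2}$ is decreasing and asymptotic to $1/(x\sqrt{2\pi})$. Hence the ratio of $J\,\mathbb P(\zeta_1>a+x)$ to $Lke^{-a-x}$ tends to one for each $x\ge0$, and it is bounded uniformly in $x\ge0$. Since $k\to\infty$, dominated convergence and Chebyshev's inequality give
$$\sum_j(\zeta_j-a)_+^\ell=(\ell!+o_P(1))\,Lke^{-a},\qquad \ell=1,2,3. \tag{11}$$
Let $\omega^a\in\Delta$ have entries proportional to $(\zeta_j-a)_+$. On its support, $z_j\ge t+\zeta_j/t-C\zeta_j^2/t^3$. By (11),
$$k\|\omega^a\|^2=\frac{2e^a}L+o_P(1),\qquad \langle z,\omega^a\rangle\ge t+\frac{a+2-o_P(1)}t . \tag{12}$$

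*A lower bound on $\tilde\Lambda$.* Note that $M=(I+A)^{-1}$. Set
$$\Lambda_0=\tfrac12\|Mg\|_A^2=\tfrac12\big(\langle g,Mg\rangle-t^2\big).$$
For $\omega\in\Delta$, write $\theta=k\|\omega\|^2$ and $\tilde g=g+\|\omega\|\xi$. Bounding $\|u\|\langle z,\omega\rangle$ by $\frac12\|u\|^2+\frac12\langle z,\omega\rangle_+^2$ and choosing $u=M\tilde g$ gives
$$\sup_u\tilde\Lambda(\omega,u)\ge\tfrac12\langle\tilde g,M\tilde g\rangle-\tfrac12\langle z,\omega\rangle_+^2 .$$
By the Jensen and Cauchy–Schwarz inequalities,
$$\tfrac12\big(\langle z,\omega\rangle_+^2-t^2\big)\le\sum_j\omega_j\zeta_j\le a+\|\omega\|\Big(\sum_j(\zeta_j-a)_+^2\Big)^{1/2}.$$
Also $\langle\xi,M\xi\rangle=(1+o_P(1))k$. Let $\eta=\langle Mg,\xi\rangle/\sqrt k$, which is $N(0,t^2/k)$. Then, uniformly in $\omega$,
$$\sup_u\tilde\Lambda(\omega,u)-\Lambda_0\ge\frac\theta2+\eta\sqrt\theta-a-\sqrt{2Le^{-a}\theta}-o_P(1)(1+\theta). \tag{13}$$

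*An upper bound on $\tilde\Lambda$.* Put $\tilde u=M\tilde g$, so that $\tilde g=\tilde u+A\tilde u$. Completing the square gives
$$\tilde\Lambda(\omega,u)\le\tfrac12\|\tilde u\|_A^2-\big(\langle z,\omega\rangle\|u\|-\langle u,\tilde u\rangle\big). \tag{14}$$
The quantities $\|\tilde u\|^2$ and $\|\tilde u\|_A^2$ equal $\langle\tilde g,R\tilde g\rangle$ for $R=M^2$ and $R=M-M^2$, respectively. In both cases $\|Rg\|\le t$ and $\operatorname{tr}R\le k$, and
$$\langle\tilde g,R\tilde g\rangle-\langle g,Rg\rangle=2\|\omega\|\langle Rg,\xi\rangle+\|\omega\|^2\langle\xi,R\xi\rangle . \tag{15}$$

*Parts 1 and 2.* Take $\omega=\omega^0$, which is independent of $\xi$. By (12) and Markov's inequality, with probability at least $1-CZ/L-o(1)$, both differences in (15) have absolute value at most one and $\|\tilde u-Mg\|\le1$. By (12), we may also assume $\langle z,\omega^0\rangle\ge\|\tilde u\|+1/t$. Then (14) becomes
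$$\tilde\Lambda(\omega^0,u)\le\Lambda_0+\tfrac12-\frac{\|u\|}t-\big(\|u\|\|\tilde u\|-\langle u,\tilde u\rangle\big). \tag{16}$$

If $\kappa=\infty$, the first term on the right of (14) is zero, so $\tilde\Lambda(\omega^0,u)\le-1/t$ on the unit sphere. By (10), with the stated probability no hyperplane separates $g$ from the donors. This proves part 2.

Let $\kappa<\infty$. By (10) and (16), $\Lambda_*\le\Lambda_0+1$ with the stated probability. Now use (13), with $a=0$ for large $\theta$ and $a=-3$ for small $\theta$. If $K_1=K_1(L,Z)$ is large enough, then with probability at least $1-1/L-o(1)$ the left side of (13) exceeds $2$ whenever $\theta\notin(1/K_1,K_1)$, and it exceeds $-K_1$ for all $\theta$. Two applications of (9) give
$$1/K_1\le k\|w\|^2\le K_1,\qquad \Lambda_*\ge\Lambda_0-K_1 .$$

It remains to locate the dual solution. Under (16), any $u$ with $\tilde\Lambda(\omega^0,u)\ge\Lambda_0-K_1-1$ satisfies
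$$\|u\|\le(K_1+2)t,\qquad \|u\|\|\tilde u\|-\langle u,\tilde u\rangle\le K_1+2 .$$
Its component orthogonal to $\tilde u$ thus has squared norm at most $2(K_1+2)^2t/\|\tilde u\|$. Since $\|\tilde u-Mg\|\le1$, such a $u$ is at distance less than $K$ from the segment in part 1, for a suitable $K\ge K_1$.

Apply (10) with $U$ the set of points at distance at least $K$ from this segment. With the stated probability, $\sup_U\min_\Delta\Lambda\le\Lambda_0-K_1-1<\Lambda_*$. Hence $\kappa\Sigma\rho\notin U$.

*Part 3.* Here $\kappa<\infty$, since $d_2(\kappa)=o(d_1(\kappa))$. Fix $\delta>0$ and take $\omega=\omega^a$ with $a=-2+\delta$. By (12) and (15),
$$\|\tilde u\|^2=t^2+o_P(1),\qquad \tfrac12\|\tilde u\|_A^2=\Lambda_0+e^\delta+o_P(1).$$
Moreover, $\langle z,\omega^a\rangle\ge\|\tilde u\|$ with probability tending to one. Since $\delta$ is arbitrary, (10) and (14) give $\Lambda_*\le\Lambda_0+1+o_P(1)$.

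On the other hand, $\eta=o_P(1)$, so (13) with $a=-2$ reads
$$\sup_u\tilde\Lambda(\omega,u)\ge\Lambda_0+1+\tfrac12\big(\sqrt\theta-\sqrt2\big)^2-o_P(1)(1+\theta).$$
Applying (9) to $W=\{\omega\in\Delta:|\theta-2|\ge\delta\}$ shows that $\mathbb P(w\in W)\to0$. ∎

### A.5 Proofs of Theorem 4.1 and Corollary 4.2

Define
$$\Gamma(\kappa)=\frac{J\,Q(\|M_\kappa g\|)}{d_1(\kappa)} .$$
This function is continuous and strictly decreasing, and it tends to infinity as $\kappa\to0$. Let $\kappa_L$ solve $\Gamma(\kappa_L)=L$, with $\kappa_L=\infty$ if $\Gamma(\infty)\ge L$. It depends only on $g$.

For deterministic $\kappa$ with $d_2(\kappa)\to\infty$, Chebyshev's inequality gives $\|M_\kappa g\|^2=(1+o_P(1))d_2(\kappa)$. Hence
$$\log\Gamma(\kappa)=\log\big(J/d_1(\kappa)\big)-\big(\tfrac12+o_P(1)\big)d_2(\kappa). \tag{17}$$

We will apply Lemma A.3 conditionally on $g$. To make its failure probability arbitrarily small, first choose $Z$ using (4), and then choose $L$.

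*Part 1.* By (17), with probability tending to one, $\kappa_L\ge\kappa$ and $\|M_{\kappa_L}g\|^2\ge d_2(\kappa)/2$.

Suppose $\kappa_L=\infty$. Apply part 2 of Lemma A.3 to the first $\lceil LT/Q(\|g\|)\rceil$ donors. Outside its exceptional event the fit is perfect, so $\mathcal B=0$. This case has vanishing probability along any subsequence with $\log J<T/4$. Along the remaining subsequence, Theorem 3.2 gives $\|w\|^2=O_P(1/T)$ under perfect fit. This suffices because $T\ge d_1(\kappa)$.

Suppose $\kappa_L<\infty$. Part 1 of Lemma A.3 gives $\|w\|^2\le K/d_1(\kappa_L)\le K/d_1(\kappa)$. For the bias, write
$$\Sigma^{1/2}\beta=p_0+\kappa\Sigma p_1,$$
where $p_0$ is supported on $\{i:\kappa\lambda_i\le1\}$ and $p_1$ on the other coordinates. Then $\|p_0\|^2+\|p_1\|^2\le4b(\kappa)$, and
$$\sqrt{\mathcal B}\le|\langle p_0,\rho\rangle|+|\langle p_1,\kappa_L\Sigma\rho\rangle|\le|\langle p_0,\rho\rangle|+K\|p_1\|+K|\langle p_1,M_{\kappa_L}g\rangle| .$$
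By Lemma A.1 and (3), the right side is $O_P(\sqrt{b(\kappa)})$.

*Part 2.* By (17), $\kappa_L<\kappa$ with probability tending to one. On this event, $Q(\|M_{\kappa_L}g\|)\le Ld_1(\kappa)/J\to0$, so Lemma A.3 applies. It gives $1/\|w\|^2\le Kd_1(\kappa_L)\le Kd_1(\kappa)$. ∎

*Proof of Corollary 4.2.* Choose $\kappa$ with $d_2(\kappa)=\min\{T,\frac12\log J\}$. Since $d_1\le\sqrt{Td_2}$ and $T\le J$, we have $2\log(J/d_1)\ge\log J-\log\log J$. So part 1 of Theorem 4.1 applies, and $d_1\ge d_2$ finishes the proof. ∎

### A.6 Proof of Theorem 4.4

Write $d_\ell^*=d_\ell(\kappa_*)$. By passing to subsequences, we may assume either $d_2^*\ge cT$ or $d_2^*=o(T)$. In the first case, (1) gives $\log J\ge cT$, and Theorem 3.2 applies.

In the second case, the hypothesis gives $d_2^*=o(d_1^*)$. Fix a small $\delta>0$, and choose $\kappa_\pm$ with $d_2(\kappa_\pm)=(1\pm\delta)d_2^*$. By (2) and the hypothesis,
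$$|d_1(\kappa_\pm)/d_1^*-1|\le C\sqrt\delta .$$
By (1) and (17), $\Gamma(\kappa_-)\to\infty$ and $\Gamma(\kappa_+)\to0$ in probability. For $L=e^{-2}$, it follows that $\kappa_-\le\kappa_L\le\kappa_+$ with probability tending to one.

Since $\delta$ is arbitrary, monotonicity gives $d_1(\kappa_L)=(1+o_P(1))d_1^*$. It also shows that both $\|M_{\kappa_L}g\|^2$ and $d_2(\kappa_L)$ equal $(1+o_P(1))d_2^*$. Part 3 of Lemma A.3, applied conditionally on $g$, completes the proof. ∎

### A.7 Proof of Theorem 5.1

In this model,
$$\Sigma=I+FF^{\mathsf T},\qquad \beta=\Sigma^{-1}Ff_{T+1},\qquad \sigma^2=1+f_{T+1}^{\mathsf T}(I+F^{\mathsf T}F)^{-1}f_{T+1}=1+O(1/T).$$
Put $\alpha=\kappa/(1+\kappa)$, with $\alpha=1$ for $\kappa=\infty$. All but $r$ eigenvalues of $\Sigma$ equal one, so
$$d_1(\kappa)=T\alpha+O(1),\qquad d_2(\kappa)=T\alpha^2+O(1).$$

If $d_2(\kappa_*)$ were bounded along a subsequence, then $d_1(\kappa_*)=O(\sqrt T)$ along it. This would contradict (1), because $J/\sqrt T\to\infty$. Hence $d_2(\kappa_*)\to\infty$ and $d_1(\kappa_*)\sim\sqrt{Td_2(\kappa_*)}$. Substituting in (1) gives $d_2(\kappa_*)\sim\min\{T,2\log(J/\sqrt T)\}$, and therefore
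$$d_1(\kappa_*)\sim k_*:=\min\Big\{T,\ \sqrt{2T\log(J/\sqrt T)}\Big\}.$$
Theorem 4.4 now gives $\|w\|^2=(2+o_P(1))/k_*$.

For the bias, choose $\kappa$ so that $\alpha$ is half its value at $\kappa_*$. Then $d_2(\kappa)\sim d_2(\kappa_*)/4$, so part 1 of Theorem 4.1 applies. Also $\kappa T\ge\alpha T\ge ck_*$. The vector $\beta$ lies in the column space of $F$, on which $\Sigma\succeq cTI$, and $\|\beta\|_\Sigma^2\le\|f_{T+1}\|^2$. Thus $b(\kappa)=O(k_*^{-2})$, and $\mathcal B=O_P(k_*^{-2})$. This proves the formula for $\mathcal R$.

Finally, given the histories, the variables $\langle f_{T+1},\mu_j\rangle$ are independent, with means $\langle\beta,X_j\rangle$ and common variance $\sigma^2-1$. The loading error therefore has conditional second moment
$$\mathcal B+(\sigma^2-1)(1+\|w\|^2)=O_P(1/T),$$
where we used $k_*^2/T\to\infty$. ∎
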